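# The Price of Approximate Projections in the Convex Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free complexity of finding a point in the intersection of finitely many closed convex sets from approximate projections, in the sense of Barros, Guigues and Behling. Let $\omega$ be a sufficiently small error bound constant. After parallel rounds of projections with accuracies $\varepsilon_1,\dots,\varepsilon_N\in[0,1)$, the best possible reduction of the distance to the intersection is $\exp(-\Theta(\Lambda))$, up to constant factors, where
$$\Lambda=\sum_{k=1}^N\min\Big\{\omega,\ \omega^2\,\frac{1-\varepsilon_k}{\varepsilon_k}\Big\}.$$
An accelerated polyhedral projection method attains this bound for any number of sets. The lower bound holds for two polyhedra, even if the accuracies are chosen adaptively and all the approximate projectors are firmly nonexpansive. Thus full acceleration is possible exactly when the accuracy is $O(\omega)$. It also follows that common fixed point problems cannot be accelerated: the optimal residual for two firmly nonexpansive operators has order $N^{-1/2}$, against $N^{-1}$ for one operator.

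**Key words.** Convex feasibility problem, approximate projections, oracle complexity, firmly nonexpansive operators.

## 1 Introduction

Given closed convex sets $U_1,\dots,U_m\subset\mathbb R^n$ with a common point, the convex feasibility problem is
$$\text{find } u\in U:=\bigcap_{i=1}^m U_i. \tag{1}$$

A projection onto $U_i$ provides a half-space containing $U_i$. García-Palomares [10] and Pang [18] showed how to combine such half-spaces by quadratic programming. Since exact projections can be expensive, they are often replaced by projections onto outer approximations, as in [1, 8].

Barros, Guigues and Behling [3] bring these ideas together in the Parallel Polyhedral Projection Method (3PM) and its approximate version A3PM. They measure the quality of a projection by a relative accuracy $\varepsilon\in[0,1)$, which may vary between iterations. Under an error bound with constant $\omega$, their Theorem 3.5 shows that A3PM reduces the error by a factor $\eta$ in
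$$O\big((1-\varepsilon)^{-4}\,\omega^{-2}\log(1/\eta)\big) \tag{2}$$
iterations.

Estimate (2) has the same order for $\varepsilon=0$ as for $\varepsilon=1/2$, which suggests that inexactness costs almost nothing. However, exact projections give the gradients of the squared distances. Nesterov's minimax scheme [17, Section 2.3], with restarts, then needs only $O(\omega^{-1}\log(1/\eta))$ iterations. This raises the question of what a projection of accuracy $\varepsilon$ is worth to the best possible method. We answer it for every sequence of accuracies. Our contributions are the following.

**Fast A3PM.** We introduce FA3PM, whose iterations cost the same as those of A3PM and whose two phases may both be inexact. For $\varepsilon\le 3/4$ it needs $O((\omega^{-1}+\varepsilon\omega^{-2})\log(1/\eta))$ iterations, independently of $m$ and $n$ and without knowing $\omega$. A variant reduces the distance by a factor $2e^{-c\Lambda}$ for any prescribed accuracies.

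**A matching lower bound.** No deterministic method can guarantee a factor below $e^{-450\Lambda}/16$ in all dimensions, whatever its memory, its local computations and its rule for choosing accuracies. The same holds for randomized methods with bounded queries. In particular, for each fixed $\varepsilon>0$, the factor $\omega^{-2}$ in (2) cannot be improved.

**Common fixed points.** The approximate projectors in the lower bound are firmly nonexpansive. For a single such operator, Halpern's iteration has the optimal residual $O(1/N)$; see [12, 14, 19]. We show that for two operators the optimal order is $1/\sqrt N$, the order of the elementary unaccelerated iteration.

The closest earlier work is that of Devolder, Glineur and Nesterov [6, 7] on smooth minimization with an additive oracle error. They established a trade-off between acceleration and error accumulation. Our bound for a constant small $\varepsilon$ has the form that their intermediate methods suggest when the additive error is $\varepsilon$ times the squared target residual. Van Dessel and Glineur [21] optimize accuracy schedules for given methods, and Garber [9] proves lower bounds for a different weakening of the projection oracle. To our knowledge, neither a lower bound over all methods and accuracy schedules nor the result on common fixed points was known.

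Several tools are borrowed. The three sequences of FA3PM follow Lan's accelerated level methods [13]; see also [5] for level methods with known optimal value. Restarting on a halved residual is in the spirit of [20]. The lower bound uses a resisting oracle [16], a chain split between two oracles [2, 22], flat regions as in [22], and a partition of unity as in overlapping Schwarz methods [15]. Its main new ingredient is a skew-symmetric perturbation of the optimality conditions of the projection. This perturbation limits the information in an answer while preserving firm nonexpansiveness.

Section 2 presents FA3PM and the upper bounds. Section 3 proves the lower bound. Section 4 derives the consequences.

### 1.1 Basic definitions and notation

We write $P_X$ for the projection onto a nonempty closed convex set $X$, and $a^+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants. The starting point is $x_1\notin U$, and
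$$R:=\operatorname{dist}(x_1,U),\qquad r(x):=\max_{1\le i\le m}\operatorname{dist}(x,U_i).$$
The *error bound condition* with constant $\omega\in(0,1)$ is
$$\omega\operatorname{dist}(x,U)\le r(x)\qquad\text{whenever }\|x-P_U(x_1)\|\le R. \tag{EB}$$
An operator $T$ is *firmly nonexpansive* if $\langle (x-Tx)-(x'-Tx'),\,Tx-Tx'\rangle\ge0$ for all $x,x'$.

**Definition 1.1** *(Approximate projection [3, Definition 3.1]).* A point $\hat x$ is an approximate projection of $x$ onto $X$ with accuracy $\varepsilon\in[0,1)$ if

- (i) $\operatorname{dist}(\hat x,X)\le\varepsilon\operatorname{dist}(x,X)$;
- (ii) $\langle x-\hat x,u-\hat x\rangle\le0$ for all $u\in X$.

Any such point is denoted by $\widehat P_X(x,\varepsilon)$. Throughout, $\beta:=\varepsilon/(1-\varepsilon)$, $\beta_k:=\varepsilon_k/(1-\varepsilon_k)$ and $1/0:=+\infty$. Property (ii) gives
$$\|\hat x-u\|^2\le\|x-u\|^2-\|x-\hat x\|^2\qquad\forall u\in X. \tag{3}$$
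Property (i) and the triangle inequality give
$$\|x-\hat x\|\ge(1-\varepsilon)\operatorname{dist}(x,X),\qquad \operatorname{dist}(\hat x,X)\le\beta\|x-\hat x\|. \tag{4}$$

A *method* works in rounds. In round $k$ it selects an accuracy $\varepsilon_k$ and finitely many pairs $(z,i)$, called *calls*, and it receives a point $\widehat P_{U_i}(z,\varepsilon_k)$ for each call. It has no other access to the sets, and all its other computations are free. After $N$ rounds it returns a point $x_{\rm out}$. We set
$$\Lambda:=\sum_{k=1}^N\min\{\omega,\ \omega^2/\beta_k\}. \tag{5}$$

## 2 Fast Approximate Parallel Polyhedral Projection Method (FA3PM)

### 2.1 FA3PM method

The method keeps a point $v$, which is projected onto the polyhedra, and a discounted average $x$ of the successive values of $v$. The half-spaces are generated at a point between $x$ and $v$. The discount factor is
$$\lambda:=\frac{(1-\varepsilon)^4}{(1+\varepsilon)^2}\ \ge\ (1-\varepsilon)^6\ \ge\ 1-6\varepsilon .$$

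---

**FA3PM**

0. Take $\varepsilon\in[0,1)$. Set $x=v=x_1$, $\tau=s=0$ and $\bar\rho=+\infty$.
1. Do $\tau\leftarrow1+\lambda\tau$ and set $z=x+(v-x)/\tau$. Compute $p_i=\widehat P_{U_i}(z,\varepsilon)$ for $i=1,\dots,m$.
2. Set $\Omega=\bigcap_i\{u:\langle z-p_i,u-p_i\rangle\le0\}$. Compute $v'=\widehat P_\Omega(v,\varepsilon)$ and $x'=x+(v'-x)/\tau$.
3. Do $s\leftarrow\lambda s+\|v'-v\|^2$, $x\leftarrow x'$, $v\leftarrow v'$. Set $\rho=\sqrt{s/\lambda}\,/\tau$.
4. If $\rho=0$, stop. If $\rho\le\bar\rho/2$, restart: do $\bar\rho\leftarrow\rho$, $v\leftarrow x$, $\tau\leftarrow0$, $s\leftarrow0$. Go to Step 1.

---

Each iteration uses one round. If $\tau$ is kept equal to $1$, the method becomes A3PM. The number $\rho$ will be shown to bound $r(x)$, and we call it the *certificate*.

### 2.2 Convergence analysis

The first lemma shows that the errors in both phases amount to the single factor $\lambda$.

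**Lemma 2.1** *(One iteration).* Let $x,v\in\mathbb R^n$ and $\tau\ge1$ be arbitrary, and define $z,p_i,v',x'$ as in Steps 1 and 2. Then
$$\lambda\tau^2\,r(x')^2\le(\tau-1)^2\,r(x)^2+\|v'-v\|^2. \tag{6}$$

*Proof.* Put
$$a=(1-1/\tau)\,r(x),\qquad h=\|v'-v\|/\tau=\|x'-z\|,\qquad w=\sqrt{a^2+h^2}.$$
Fix $i$ and let $d=z-p_i$. The function $\langle d,\cdot-p_i\rangle$ is nonpositive on $U_i$ and on $\Omega$. Hence, using (4),
$$\langle d,x-p_i\rangle\le\|d\|\,r(x),\qquad \langle d,v'-p_i\rangle\le\|d\|\operatorname{dist}(v',\Omega)\le\beta\|d\|\,\|v'-v\|.$$
Taking the convex combination that defines $x'$ gives $\langle d,x'-p_i\rangle\le\|d\|(a+\beta h)$. Therefore
$$\|x'-p_i\|^2=h^2+2\langle d,x'-p_i\rangle-\|d\|^2\le h^2+(a+\beta h)^2\le(1+\beta)^2w^2 .$$
By (i), and since $1+\beta=1/(1-\varepsilon)$,
$$\operatorname{dist}(x',U_i)\le\frac{w}{1-\varepsilon}+\varepsilon\operatorname{dist}(z,U_i)\le\frac{w}{1-\varepsilon}+\varepsilon\big(\operatorname{dist}(x',U_i)+w\big).$$
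Thus $\operatorname{dist}(x',U_i)\le(1+\varepsilon)(1-\varepsilon)^{-2}w=w/\sqrt\lambda$, which proves (6). ∎

The next proposition allows $v$ to be changed between iterations. This freedom will be used in Section 2.3.

**Proposition 2.2** *(Decrease of the certificate).* Perform Steps 1–3 $N$ times, starting from $\tau=s=0$ and possibly replacing $v$ by another point between iterations. Let $\Delta_k$ be the value of $\|v'-v\|$ in iteration $k$. Then $r(x)\le\rho$ after each iteration, and the smallest certificate $\rho_*$ satisfies
$$\frac{\lambda N^2}{2(1+6\varepsilon N)}\,\rho_*^2\le\sum_{k=1}^N\Delta_k^2. \tag{7}$$

*Proof.* Let $\tau_k,s_k,r_k$ be the values of $\tau,s,r(x)$ after iteration $k$. We claim that $\lambda\tau_k^2r_k^2\le s_k$. This is trivial for $k=0$, and (6) gives the induction step:
$$\lambda\tau_k^2r_k^2\le\lambda^2\tau_{k-1}^2r_{k-1}^2+\Delta_k^2\le\lambda s_{k-1}+\Delta_k^2=s_k.$$
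Hence $r(x)\le\rho$.

Next, $s_k\ge\lambda\tau_k^2\rho_*^2$ for each $k$, so
$$\sum_{k=1}^N\Delta_k^2=s_N+(1-\lambda)\sum_{k<N}s_k\ \ge\ \lambda\rho_*^2\sum_{k=1}^N(\tau_k^2-\lambda\tau_{k-1}^2)\ \ge\ \lambda\rho_*^2\sum_{k=1}^N\tau_k .$$
The last step uses $\lambda\tau_{k-1}^2=(\tau_k-1)\tau_{k-1}\le(\tau_k-1)\tau_k$. Since $\tau_k=\sum_{j<k}\lambda^j$, we have
$$1=\lambda^k+(1-\lambda)\tau_k\le(1/k+6\varepsilon)\,\tau_k .$$
Thus $\tau_k\ge k/(1+6\varepsilon N)$ for $k\le N$, and (7) follows. ∎

By (ii), every polyhedron $\Omega$ contains $U$. Suppose that Steps 1–3 are repeated from $x=v=y$. Then (3) and convexity show that, throughout the run,
$$\|v-u\|\le\|y-u\|,\quad \|x-u\|\le\|y-u\|\quad\forall u\in U,\qquad\sum_k\Delta_k^2\le\operatorname{dist}(y,U)^2. \tag{8}$$

**Theorem 2.3** *(Global and linear convergence of FA3PM).* Let $\varepsilon\le3/4$.

- (a) FA3PM stops at a point of $U$, or its iterates $x$ converge to a point of $U$.
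- (b) For $0<\delta\le R$, it finds $x$ with $r(x)\le\rho\le\delta$ within $C(R/\delta+\varepsilon R^2/\delta^2)$ iterations.
- (c) Under (EB), for $0<\eta<1$, it finds $x$ with $\operatorname{dist}(x,U)\le\eta R$ within $C(\omega^{-1}+\varepsilon\omega^{-2})\log(2/\eta)$ iterations.

*Proof.* Here $\lambda\ge1/784$. If the method stops, then $r(x)=0$. Let $y_j$ and $\rho_j$ be the values of $x$ and $\rho$ at the $j$th restart. The first restart occurs after one iteration, and
$$\rho_1\le28R,\qquad r(y_j)\le\rho_j,\qquad\rho_{j+1}\le\rho_j/2 .$$
By (7) and (8), the number of iterations from restart $j$ to restart $j+1$ is at most
$$C(1+\theta_j+\varepsilon\theta_j^2),\qquad\text{where }\theta_j:=\operatorname{dist}(y_j,U)/\rho_j\le R/\rho_j. \tag{9}$$

(a) By (8), the sequence $(y_j)$ is Fejér monotone with respect to $U$. Its accumulation points lie in $U$ because $r(y_j)\to0$. Hence it converges to some $\bar x\in U$; see [4, Chapter 5]. Applying (8) with $u=\bar x$ gives the convergence of all the iterates.

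(b) At most $1+\log_2(28R/\delta)$ indices satisfy $\rho_j>\delta$. Along these indices, $R/\rho_j$ at least doubles at each step and stays below $R/\delta$. Summing (9) gives the claim.

(c) By (b), a restart with $\rho_j\le\omega R$ occurs within $C(\omega^{-1}+\varepsilon\omega^{-2})$ iterations. By (8), condition (EB) applies to every $y_j$, so $\theta_j\le1/\omega$. After $\lceil\log_2(1/\eta)\rceil$ further restarts, $\operatorname{dist}(y_j,U)\le\rho_j/\omega\le\eta R$. Now use (9). ∎

### 2.3 FA3PM with dynamic accuracy

Two further ideas handle arbitrary accuracies. Very coarse projections are merged. For the remaining ones, a separate average is kept at each level of accuracy, so that a coarse round does not erase the momentum gained in finer rounds.

**Lemma 2.4** *(Merging coarse projections).* Let $z_0=z$ and $z_j=\widehat P_X(z_{j-1},\varepsilon_j)$ for $j=1,\dots,k$, where $\sum_j(1-\varepsilon_j)\ge1$. Then $\hat z=(z+z_k)/2$ is an approximate projection of $z$ onto $X$ with accuracy $3/4$.

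*Proof.* We have $\prod_j\varepsilon_j\le e^{-1}\le1/2$, so (i) follows from the convexity of the distance function. For $u\in X$, (3) gives
$$4\langle z-\hat z,u-\hat z\rangle=\|z_k-u\|^2-\|z-u\|^2\le0,$$
which is (ii). ∎

**Theorem 2.5** *(Upper bound for every accuracy sequence).* Given $\omega\in(0,1)$ and $\varepsilon_1,\dots,\varepsilon_N\in[0,1)$, there is a deterministic method, making at most one call per set in each round, such that
$$\operatorname{dist}(x_{\rm out},U)\le2e^{-c\Lambda}R$$
for all $m,n$ and all instances satisfying (EB).

*Proof.* Give round $k$ the weight $w_k=\min\{1/\omega,1/\beta_k\}\le\omega^{-2}$. The total weight is $\Lambda\omega^{-2}$. Let $C_0$ be a large absolute constant. We can form $\lfloor\Lambda/(C_0+1)\rfloor$ consecutive windows of rounds, each of weight $W\ge C_0\omega^{-2}$.

Consider a window that starts at a point $y$ of the ball in (EB), and put $D=\operatorname{dist}(y,U)$. It suffices to produce a point of the same ball with certificate $\rho_*\le\omega D/2$. By (EB), this point is within $D/2$ of $U$, and the next window starts from it.

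*Case 1: the rounds with $\varepsilon_k\le1/2$ have weight at least $W/2$.* Use only these rounds. Assign to round $k$ the smallest level $\delta\in\{\frac12,\frac14,\dots\}$ with $\delta\ge\max\{\varepsilon_k,\omega/2\}$. Its answers have accuracy $\delta$, and $1/\delta\ge w_k/2$.

Keep one triple $(x,\tau,s)$ for each level, initially $(y,0,0)$, and one common point $v$, initially $y$. In a round of level $\delta$, perform Steps 1–3 with accuracy $\delta$ on the triple of that level. The common point $v$ still satisfies (3) at each step, so (8) remains valid.

Let $N_\delta$ count the rounds of level $\delta$, and let $\rho_*$ be the smallest certificate over all levels. Each level has $\lambda\ge1/36$. Adding the inequalities (7) gives
$$D^2\ge\frac{\rho_*^2}{72}\sum_\delta\frac{N_\delta^2}{1+6\delta N_\delta}\ge\frac{\rho_*^2}{72}\sum_\delta\Big(\frac{N_\delta}{6\delta}-\frac1{36\delta^2}\Big)\ge\frac{\rho_*^2}{72}\Big(\frac W{24}-\frac1{\omega^2}\Big).$$
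The last step uses that the levels are dyadic and at least $\omega/2$. For $C_0$ large, $\rho_*\le\omega D/2$.

*Case 2: the rounds with $\varepsilon_k>1/2$ have weight at least $W/2$.* For these rounds $w_k\le2(1-\varepsilon_k)$, so $\sum(1-\varepsilon_k)\ge W/4$. Form from them $G\ge W/6-1$ consecutive groups, each with $\sum(1-\varepsilon_k)\in[1,3/2)$. By Lemma 2.4, applied to all the sets in parallel, each group implements Step 1 with accuracy $3/4$. Then (7) and (8) give $\rho_*^2\le CD^2/G$. Again $\rho_*\le\omega D/2$ for $C_0$ large.

In both cases, (8) keeps the selected point in the ball of (EB). ∎

## 3 A lower bound for methods based on approximate projections

The goal of this section is the following converse of Theorem 2.5.

**Theorem 3.1** *(Lower bound).* Let $\omega\le1/12$ and $N,Q\ge1$. There is a dimension $n$ with the following property. Take any deterministic method in $\mathbb R^n$ that uses $N$ rounds and at most $Q$ calls, with accuracies that may be chosen adaptively. Then there are two polyhedra $U_1,U_2$ and operators $T_{i,\varepsilon}$, for $i=1,2$ and $\varepsilon\in[0,1)$, such that:

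- (a) $\omega\operatorname{dist}(x,U)\le r(x)$ for all $x\in\mathbb R^n$;
- (b) $T_{i,\varepsilon}$ is firmly nonexpansive, and $T_{i,\varepsilon}x$ is an approximate projection of $x$ onto $U_i$ with accuracy $\varepsilon$ for every $x$;
- (c) when the calls are answered by these operators,
$$\operatorname{dist}(x_{\rm out},U)\ge\tfrac1{16}\,e^{-450\Lambda}R>0 .$$

For a randomized method whose queries and output are confined to a ball of radius $D$ about $x_1$, the same holds with probability at least $9/10$ in (c), with $n$ depending also on $D$.

### 3.1 Two overlapping chains

Set
$$K=\Big\lfloor\frac1{6\omega}\Big\rfloor,\qquad \sigma=\sqrt N,\qquad L=KN,\qquad M=K^2N,$$
$$H=4LN+M,\qquad q=1-\frac1M,\qquad\gamma=\frac{q^H}{4M}.$$
Then $K\ge2$, $\ 1/9\le\omega K\le1/6$ and $q^M\ge1/4$. For $y\in\mathbb R^H$, with the convention $y_0=1$, define
$$g_j(y)=q\,y_{j-1}-y_j-\gamma,\qquad j=1,\dots,H .$$

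Each of the two sets sees this chain with one link in every $2L$ removed. Let
$$E_1=\{1\le j\le H: j\not\equiv0 \bmod 2L\},\qquad E_2=\{1\le j\le H: j\not\equiv L \bmod 2L\},$$
put $F_i(y)=\sigma\sum_{j\in E_i}g_j(y)^+$, and consider the polyhedra
$$X_1=\{(y,t):F_1(y)\le t\},\qquad X_2=\{(y,t):F_2(y)\le-t\}.$$
Every link belongs to $E_1$ or $E_2$, so
$$X_1\cap X_2=\{(y,0):g_j(y)\le0\text{ for all }j\}.$$

**Lemma 3.2** *(Error bound).* For all $x\in\mathbb R^{H+1}$,
$$\operatorname{dist}(x,X_1\cap X_2)\le6K\max_{i=1,2}\operatorname{dist}(x,X_i).$$

*Proof.* Write $x=(y,t)$ and $(y^i,t^i)=P_{X_i}(x)$, and let $r$ be the maximum on the right. Since $t^1\ge0\ge t^2$,
$$|t|\le r,\qquad F_1(y^1)+F_2(y^2)\le t^1-t^2\le2r,\qquad\|y^1-y^2\|\le2r .$$

Let $\chi_j=\operatorname{dist}(j,2L\mathbb Z)/L\in[0,1]$. Then $\chi_j=0$ at the links removed from $E_1$, $\chi_j=1$ at the links removed from $E_2$, and $|\chi_j-\chi_{j-1}|=1/L$. Define $\bar y_j=\chi_jy_j^1+(1-\chi_j)y_j^2$. Then $\|\bar y-y\|\le\sqrt2\,r$ and $g_j(\bar y)\le a_j+b_j$, where
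$$a_j=\chi_j\,g_j(y^1)^++(1-\chi_j)\,g_j(y^2)^+,\qquad b_j=q(\chi_{j-1}-\chi_j)(y^1_{j-1}-y^2_{j-1}).$$
These vectors satisfy $\|a\|_1\le2r/\sigma$ and $\|b\|\le2r/L$.

Put $w_j=\sum_{l=1}^j q^{j-l}(a_l+b_l)$. Then $g_j(\bar y+w)=g_j(\bar y)-a_j-b_j\le0$. Young's convolution inequality gives
$$\|w\|\le\sqrt M\,\|a\|_1+M\|b\|\le4Kr .$$
Thus $(\bar y+w,0)$ belongs to $X_1\cap X_2$, and its distance from $x$ is at most $(4K+1+\sqrt2)r\le6Kr$. ∎

### 3.2 Firmly nonexpansive approximate projectors

We first give a general construction. Let $f_1,\dots,f_B$ be Lipschitz convex functions on $\mathbb R^H$, and set
$$h_b(y,t)=f_b(y)-t,\qquad X=\{x:h_b(x)\le0\text{ for all }b\}.$$
Let $S$ be the skew-symmetric $B\times B$ matrix defined by
$$(S\mu)_b=\sum_{a<b}\mu_a-\sum_{a>b}\mu_a ,$$
and write $|\mu|=\sum_b\mu_b$. For $\beta\ge0$ and $x=(y,t)$, consider the following system in $\hat x=(\hat y,\hat t)$ and $\mu\in\mathbb R_+^B$:
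$$
\begin{gathered}
y-\hat y\in\sum_b\mu_b\,\partial f_b(\hat y),\qquad \hat t=t+|\mu|,\\
h_b(\hat x)\le\beta(S\mu)_b\ \text{ for all } b,\ \text{ with equality if }\mu_b>0 .
\end{gathered} \tag{10}
$$
For $\beta=0$, these are the optimality conditions for $P_X(x)$. For $\beta>0$, a multiplier placed on one constraint relaxes all the later constraints, so early constraints take priority.

**Proposition 3.3** *(Skew perturbation of the projection).* System (10) has a solution for every $x$, and the point $Tx:=\hat x$ is unique. The operator $T$ is firmly nonexpansive and satisfies property (ii) of Definition 1.1. Moreover,
$$\big(\hat y,\ t+(1+\beta)|\mu|\big)\in X. \tag{11}$$

*Proof.* For $\mu\ge0$, let $\hat x(\mu)$ minimize $\frac12\|\cdot-x\|^2+\langle\mu,h(\cdot)\rangle$. This point is characterized by the first line of (10) and depends continuously on $\mu$. Put $G(\mu)=\beta S\mu-h(\hat x(\mu))$. Choose $u$ with $h_b(u)\le-1$ for all $b$. Comparing $\hat x(\mu)$ with $u$ and using $\langle\mu,S\mu\rangle=0$, we obtain
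$$\langle\mu,G(\mu)\rangle\ge|\mu|-\tfrac12\|u-x\|^2 .$$

The Hartman–Stampacchia theorem [11] states that a continuous map $G$ on a nonempty compact convex set has a point $\mu$ with $\langle\nu-\mu,G(\mu)\rangle\ge0$ for all $\nu$ in the set. Apply it on $\{\nu\ge0:|\nu|\le A\}$, where $A>\frac12\|u-x\|^2$. The choice $\nu=0$ shows that $|\mu|<A$. Hence $G(\mu)\ge0$ and $\langle\mu,G(\mu)\rangle=0$, which is the second line of (10).

Now let $(\hat x,\mu)$ and $(\hat x',\mu')$ solve (10) for $x$ and $x'$. By the subgradient inequality and (10),
$$\langle x-\hat x,\hat x'-\hat x\rangle\le\langle\mu,h(\hat x')-h(\hat x)\rangle\le\beta\langle\mu,S\mu'\rangle .$$
Similarly, $\langle x'-\hat x',\hat x-\hat x'\rangle\le\beta\langle\mu',S\mu\rangle$. The right-hand sides add up to zero. This proves uniqueness and firm nonexpansiveness.

For $u\in X$, the pair $(u,0)$ solves (10) with $x=u$. Thus $Tu=u$, and firm nonexpansiveness gives (ii). Finally, (11) follows from $(S\mu)_b\le|\mu|$. ∎

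We apply this construction to $X_1$, writing $X,E,F$ for $X_1,E_1,F_1$. The set $X_2$ is treated in the same way after changing the sign of $t$. Given $\varepsilon$, take $\beta=\varepsilon/(1-\varepsilon)$ and
$$\ell=\min\{2L,\lceil N/\beta\rceil\},\qquad f_b(y)=\sigma\sum_{j\in E,\ j\le b\ell}g_j(y)^+,\qquad b=1,\dots,B:=\lceil H/\ell\rceil. \tag{12}$$
Since $f_b\le f_B=F$, these functions define the set $X$. Denote the resulting operator by $T_\varepsilon$.

For a fixed $\mu\ge0$ we have $\sum_b\mu_bf_b=\sum_j\alpha_jg_j^+$, where $\alpha_j=\sigma\sum_{b:\,b\ell\ge j}\mu_b$ for $j\in E$ and $\alpha_j=0$ otherwise. Let $\Pi$ be the proximal map of this function, so that $\hat y=\Pi(y)$ in (10). For every $y$, the optimality conditions for $w=\Pi(y)-y$ provide numbers $\psi_j$, with $\psi_{H+1}=0$, such that
$$w_j=\psi_j-q\psi_{j+1},\qquad0\le\psi_j\le\alpha_j,\qquad\psi_j>0\ \Rightarrow\ g_j(y+w)\ge0. \tag{13}$$

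**Lemma 3.4** *(Accuracy).* For every $x$, we have $\operatorname{dist}(T_\varepsilon x,X)\le\varepsilon\operatorname{dist}(x,X)$.

*Proof.* We first show that $F(\Pi(y))\le F(y)$ for all $y$ and all $\mu\ge0$. By (13),
$$g_j(y+w)-g_j(y)=\begin{cases}-\psi_1+q\psi_2,&j=1,\\ q\psi_{j-1}-(1+q^2)\psi_j+q\psi_{j+1},&j\ge2.\end{cases}$$
Sum these identities over $I=\{j\in E:g_j(y+w)\ge0\}$, a set that contains the support of $\psi$. Each nonzero $\psi_j$ then has coefficient at most $q-1$ if $j=1$, and at most $2q-1-q^2$ if $j\ge2$. Both numbers are nonpositive. Hence
$$F(y+w)=\sigma\sum_{j\in I}g_j(y+w)\le\sigma\sum_{j\in I}g_j(y)\le F(y).$$

Now fix $x=(y,t)$ and a multiplier $\mu$ from (10). The map $(y',t')\mapsto(\Pi(y'),t')$ is nonexpansive and, by the first part, sends $X$ into $X$. Therefore
$$\operatorname{dist}((\hat y,t),X)\le\operatorname{dist}(x,X).$$
Since $(1-\varepsilon)(1+\beta)=1$,
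$$T_\varepsilon x=\varepsilon\,(\hat y,t)+(1-\varepsilon)\,\big(\hat y,\ t+(1+\beta)|\mu|\big).$$
The second point lies in $X$ by (11). The convexity of the distance function completes the proof. ∎

The next lemma shows that one call reaches fewer than $2\ell$ links beyond the last violated one. Let $T_\varepsilon^{[b]}$ be the operator obtained from (10) using only $f_1,\dots,f_b$. It reads and changes only the coordinates $t,y_1,\dots,y_{b\ell}$.

**Lemma 3.5** *(Finite propagation).* Suppose that $b\ell\le H$ and that $g_j(y)\le0$ for all $j>(b-1)\ell$. Then $T_\varepsilon(y,t)=T_\varepsilon^{[b]}(y,t)$ for every $t$.

*Proof.* Take a solution $(\hat x,\mu)$ of the truncated system and extend $\mu$ by zeros. The conditions of (10) with index at most $b$ remain true. For $a>b$ we have $(S\mu)_a=(S\mu)_b+\mu_b$. By uniqueness, it therefore suffices to prove that
$$f_a(\hat y)-f_b(\hat y)\le\beta\mu_b\qquad\text{for all }a>b. \tag{14}$$

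Put $J=b\ell$. In (13), $\psi_j=w_j=0$ for $j>J$, and $\zeta:=w_J=\psi_J\ge0$. Among the links $j>J$, only the link $J+1$ can be violated at $\hat y$, and by at most $q\zeta$. So the left side of (14) is at most $\sigma\zeta$, and we may assume that $\zeta>0$.

We claim that, for $i=0,\dots,\ell-1$,
$$w_{J-i}\ge q^{-i}\zeta,\qquad\psi_{J-i}\ge\zeta\sum_{l=0}^iq^{\,i-2l}. \tag{15}$$
This holds for $i=0$. Suppose that it holds for some $i\le\ell-2$, and let $j=J-i$. Since $\psi_j>0$, we have $g_j(y+w)\ge0\ge g_j(y)$, and so $qw_{j-1}\ge w_j$. Together with $\psi_{j-1}=w_{j-1}+q\psi_j$, this gives (15) for $i+1$.

By (15), $\psi$ is positive at $\ell$ consecutive indices, which must all belong to $E$. This is impossible if $\ell=2L$. Hence $\beta>0$ and $\ell\ge N/\beta$. By the arithmetic–geometric mean inequality, the sum in (15) is at least $i+1$. Consequently
$$\ell\zeta\le\psi_{J-\ell+1}\le\alpha_{J-\ell+1}\le\sigma\mu_b .$$
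Thus $\sigma\zeta\le N\mu_b/\ell\le\beta\mu_b$, which proves (14). ∎

### 3.3 Proof of the lower bound

*Proof of Theorem 3.1.* By translation, assume that $x_1=0$. Let $\mathbb R^n=(\mathbb R^d)^H\times\mathbb R$. The integer $d$ and unit vectors $e_1,\dots,e_H\in\mathbb R^d$ will be chosen below. For $x=(\xi_1,\dots,\xi_H,t)$, put $y_j(x)=\langle e_j,\xi_j\rangle$, and define
$$U_i=\{x:(y(x),t)\in X_i\}.$$
The numbers $(y(x),t)$ are orthonormal coordinates on a subspace of $\mathbb R^n$. Let $T_{i,\varepsilon}$ act on this subspace as the operator of Section 3.2 for $X_i$, and as the identity on its orthogonal complement. Statement (a) follows from Lemma 3.2. Statement (b) follows from Proposition 3.3 and Lemma 3.4.

*A simulated run.* Set $J_0=0$. In round $k$, let $\ell_k$ be given by (12) for the accuracy $\varepsilon_k$ that the method selects. Let $b_k$ be the least integer with $(b_k-1)\ell_k\ge J_{k-1}+1$, and put $J_k=b_k\ell_k$. Then
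$$J_k\le J_{k-1}+2\ell_k,\qquad\text{so}\qquad J_N\le4LN=H-M .$$
In the simulated run, the calls of round $k$ are answered by the truncated operators with index $b_k$. These answers involve only $e_1,\dots,e_{J_k}$.

For each $j$, let $Z_j$ consist of the points queried in the rounds $k$ with $J_{k-1}<j$, together with the output if $J_N<j$. This set has at most $Q+1$ elements. It is determined by $e_1,\dots,e_{j-1}$ and by the random choices of the method, if any. We want
$$|y_j(x)|\le\gamma/2\qquad\text{for all }j\text{ and all }x\in Z_j. \tag{16}$$

For a deterministic method, take $d=Q+2$. Choose the $e_j$ successively, each orthogonal to the $j$th blocks of the points of $Z_j$. Then (16) holds.

For a randomized method, draw the $e_j$ independently and uniformly from the unit sphere. By Chebyshev's inequality and a union bound, (16) fails with probability at most $4H(Q+1)D^2/(d\gamma^2)$. This is at most $1/10$ for $d$ large. By Fubini's theorem, some fixed choice of the $e_j$ has the same bound on the failure probability.

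Assume (16). Every query of round $k$ has $|y_j|\le\gamma/2$ for $j>J_{k-1}$, and hence $g_j(y)\le0$ for $j>J_{k-1}+1$. By Lemma 3.5, each simulated answer equals the answer of $T_{i,\varepsilon_k}$. The simulated run is therefore the actual run.

*Distance of the output.* The point with $y_j=q^j$ and $t=0$ is feasible, so $R\le\sqrt M$. Every $u\in U$ satisfies
$$y_j(u)\ge q^j-\gamma M\ge\tfrac34q^j ,$$
and in particular $R>0$. By (16), $y_j(x_{\rm out})\le q^j/4$ for $j>J_N$. Using the $M$ indices after $J_N$, we obtain
$$\operatorname{dist}(x_{\rm out},U)\ge\tfrac12\sqrt M\,q^{J_N+M}\ge\tfrac18\,4^{-J_N/M}R .$$

Finally, (12) gives $2\ell_k\le4N\min\{K,1/\beta_k\}+2$. Since $K\le1/\omega$, summation yields
$$\frac{J_N}M\le\frac{4\Lambda}{(\omega K)^2}+\frac2{K^2}\le324\Lambda+\frac12 .$$
As $324\ln4<450$, statement (c) follows. ∎

## 4 Optimal accuracy and common fixed points

In this section, optimality refers to the methods covered by Theorem 3.1 and to guarantees that hold in every dimension. The first consequence follows directly from Theorems 2.5 and 3.1.

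**Corollary 4.1** *(Constant accuracy).* Let $\omega\le1/12$, $\eta\le1/32$ and $\varepsilon\in[0,1)$. Under (EB), the number of rounds of accuracy $\varepsilon$ that is necessary and sufficient to guarantee $\operatorname{dist}(x_{\rm out},U)\le\eta R$ is
$$\Theta\Big(\Big(\frac1\omega+\frac{\varepsilon}{1-\varepsilon}\cdot\frac1{\omega^2}\Big)\log\frac1\eta\Big),$$
with absolute constants.

FA3PM attains this order without knowing $\omega$; for $\varepsilon>3/4$, its calls are first merged by Lemma 2.4. The table compares the result with (2), omitting the factor $\log(1/\eta)$.

| Accuracy | Bound for A3PM in [3] | Optimal order |
|---|---|---|
| $0\le\varepsilon\le\omega$ | $\omega^{-2}$ | $\omega^{-1}$ |
| $\omega\le\varepsilon\le1/2$ | $\omega^{-2}$ | $\varepsilon\,\omega^{-2}$ |
| $1/2\le\varepsilon<1$ | $(1-\varepsilon)^{-4}\omega^{-2}$ | $(1-\varepsilon)^{-1}\omega^{-2}$ |

Because Theorem 3.1 allows adaptive accuracies, it also determines how the accuracy should be chosen when better projections cost more.

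**Corollary 4.2** *(A constant accuracy is optimal).* Let $\omega\le1/12$ and $\eta\le1/32$, and suppose that a round of accuracy $\varepsilon$ costs $\varphi(\varepsilon)>0$. Under (EB), the optimal worst-case cost of guaranteeing $\operatorname{dist}(x_{\rm out},U)\le\eta R$ is $\Theta(\Phi\log(1/\eta))$, where
$$\Phi=\inf_{0\le\varepsilon<1}\ \varphi(\varepsilon)\max\{\omega^{-1},\beta\omega^{-2}\}.$$

*Proof.* Every run satisfies $\sum_k\varphi(\varepsilon_k)\ge\Phi\Lambda$. On the instance of Theorem 3.1, success requires $\Lambda\ge c\log(1/\eta)$. For the upper bound, apply Corollary 4.1 with constant accuracies approaching the infimum. ∎

For example, if $\varphi(\varepsilon)=\varepsilon^{-p}$, an optimal choice is $\varepsilon=\omega$ when $0<p<1$, and $\varepsilon=1/2$ when $p\ge1$.

We next remove the error bound assumption and measure the residual $r$.

**Corollary 4.3** *(No regularity assumption).* The smallest value of $r(x_{\rm out})$ that can be guaranteed for problem (1) after $N$ rounds of accuracy $\varepsilon$ is
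$$\Theta\Big(R\,\min\Big\{1,\ \frac1N+\sqrt{\frac{\beta}{N}}\Big\}\Big).$$
The lower bound holds for two sets and firmly nonexpansive approximate projectors.

*Proof.* For $\varepsilon\le3/4$, the upper bound follows from (7) and (8). For larger $\varepsilon$, first merge groups of $\lceil1/(1-\varepsilon)\rceil$ rounds by Lemma 2.4. If there is no complete group, return $x_1$.

For the lower bound, apply Theorem 3.1 with
$$\omega=\tfrac1{450}\min\big\{1,\ \max\{1/N,\sqrt{\beta/N}\}\big\}.$$
Then $450\Lambda\le1$, so $r(x_{\rm out})\ge\omega\operatorname{dist}(x_{\rm out},U)\ge\omega R/(16e)$. ∎

The last consequence concerns operators rather than sets.

**Corollary 4.4** *(Common fixed points cannot be accelerated).* Consider $m\ge2$ firmly nonexpansive operators $T_1,\dots,T_m$ whose common fixed point set is nonempty and lies at distance $R$ from $x_1$. After $N$ rounds of evaluations, the smallest value of
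$$\max_i\|x_{\rm out}-T_ix_{\rm out}\|$$
that can be guaranteed is $\Theta(R/\sqrt N)$.

*Proof.* Let $x_{k+1}=T_{i_k}x_k$, where $i_k$ maximizes $\|x_k-T_ix_k\|$. Firm nonexpansiveness gives $\sum_k\|x_{k+1}-x_k\|^2\le R^2$. Hence the best of $x_1,\dots,x_N$ has residual at most $R/\sqrt N$.

Conversely, take the two operators of Corollary 4.3 for $\varepsilon=1/2$, and add identity operators if $m>2$. The two operators fix $U_1$ and $U_2$, respectively, and (4) gives $\|x-T_ix\|\ge\frac12\operatorname{dist}(x,U_i)$. Their common fixed point set is therefore $U$, and the residual of the output is at least $r(x_{\rm out})/2\ge cR/\sqrt N$. ∎

Halpern's iteration, applied to the average $\bar T$ of the operators, gives $\|x-\bar Tx\|=O(R/N)$ [14]. Corollary 4.4 shows that this rate cannot be obtained for the individual operators. When all the $T_i$ are exact projections it can be obtained, by Corollary 4.3 with $\varepsilon=0$. Acceleration for projections therefore depends on more than their firm nonexpansiveness.

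## 5 Concluding Remarks

Up to absolute constants, a round of approximate projections with accuracy $\varepsilon$ lowers the logarithm of the worst-case error by $\min\{\omega,\omega^2(1-\varepsilon)/\varepsilon\}$, and these amounts add over the rounds. For a fixed positive accuracy, A3PM already has the optimal dependence on $\omega$. As the accuracy improves, FA3PM takes full advantage of it, and accuracies below $\omega$ bring no further gain in order.

The lower bound uses a dimension that grows with the number of rounds, so it is consistent with the superlinear convergence results of [3, 18]. It treats approximate projections as black boxes and does not exclude faster methods that exploit a particular representation of the sets. We have counted parallel rounds; the optimal total number of individual projections for large $m$ is not determined here.
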